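# Tight approximation bounds for the Capacitated Rank Pricing Problem with envy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Capacitated Rank Pricing Problem (CRPP) with envy, a company prices products in limited supply and assigns them to unit-demand customers. A customer may be denied an affordable product that he prefers only if it is sold out. Domínguez, Labbé and Marín studied the assignment problem that remains once the prices are fixed. We determine its approximability, up to absolute constant factors, for preference lists of length at most $L$, at most $c$ copies per product and prices in $[1,\rho]$. For all fixed $L\ge3$, $c\ge1$ and $\rho>1$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio achievable in polynomial time is
$$1+\Theta\Big((\rho-1)\min\Big\{1,\frac{L\ln(c+1)}{\ln\rho}\Big\}\Big).$$
Assuming $\mathrm P\ne\mathrm{NP}$, we also classify the values of $(L,c,\rho)$ for which the revenue can be maximized exactly. They include the case of a common price, which had been presented as hard. We then let the company choose the prices, with reservation prices in $[1,\rho]$. The problem is polynomial with one copy per product. With two copies, the best ratio is $(1+o(1))\ln\rho/\ln\ln\rho$ as $\rho\to\infty$ unless $\mathrm P=\mathrm{NP}$, and its order is the same for every fixed $c\ge2$.

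*Keywords:* Rank Pricing Problem, Ranking-based Consumer Models, Limited Supply, Approximation Algorithms, Hardness of Approximation

## 1 Introduction

A company with limited stock makes two decisions: what to charge, and whom to serve when demand exceeds supply. The second decision affects its revenue, because a customer who finds his favorite product sold out turns to another one, which may be cheaper or more expensive.

Ranking-based choice models describe this substitution through an ordered list of products for each customer. Rusmevichientong et al. [16] introduced the corresponding pricing problem with unlimited supply, known as the Rank Pricing Problem. Its approximability, and that of related models, was studied by Aggarwal et al. [2] and Briest and Krysta [8]. Berbeglia and Joret [6] analyze the use of a single price and the related revenue-ordered assortments, for which they prove the ratio $1+\ln\rho$, where $\rho$ is the ratio between the largest and smallest prices. Aouad et al. [3] show that ranking-based assortment optimization is NP-hard to approximate within $\ln^{1-\varepsilon}\rho$. With limited supply but no preferences to respect, constant ratios are possible (Fernandes and Schouery [12]).

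Domínguez et al. [10] introduced the Capacitated Rank Pricing Problem (CRPP) with envy and gave mixed-integer formulations for it. Their complexity result [10, Proposition 2.2] states that assigning the products under a given pricing is NP-complete, even with one copy of each product and a common price. It contains no bound on approximation. Moreover, as we explain in Section 2, the revenue can in fact be maximized in polynomial time when all prices are equal.

The closest earlier results concern house allocation. With one copy of each product, the feasible assignments sell the same sets of products as the Pareto optimal matchings. Abraham et al. [1] show that a largest such matching can be found in polynomial time, whereas finding a smallest one is NP-hard. Saban and Sethuraman [17] prove that it is NP-complete to decide whether a given product can be sold. Asinowski et al. [5] show that this remains true for lists of length three, and that the question is polynomial for lists of length two. These results lead to NP-hardness of revenue maximization with two prices. Since only one sale is at stake, they give no constant gap when the ratio between the prices is fixed.

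In this paper we determine how well the assignment problem can be approximated. Suppose that lists have length at most $L$, there are at most $c$ copies of each product and prices lie in $[1,\rho]$. Let
$$\Phi=(\rho-1)\min\Big\{1,\frac{L\ln(c+1)}{\ln\rho}\Big\}.\tag{1}$$
For all fixed $L\ge3$, $c\ge1$ and $\rho>1$, we give a polynomial algorithm with ratio $1+6\Phi$. We prove that the ratio $1+\delta\Phi$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, where $\delta>0$ is an absolute constant (Theorem 3.1). For example, with one copy of each product and lists of length three, the best ratio has order $\rho/\ln\rho$ as $\rho$ grows. The exponent in the running time of the algorithm is $O(\sqrt\rho)$, so this result is a classification and not a practical method.

We also study the full problem, in which prices are chosen and reservation prices lie in $[1,\rho]$. It is polynomial for $c=1$. For $c\ge2$, a combinatorial algorithm, whose running time does not require any parameter to be fixed, has ratio $(2c-3+o(1))\ln\rho/\ln\ln\rho$ for each fixed $c$. Already for $c=2$, the ratio $(1-o(1))\ln\rho/\ln\ln\rho$ is NP-hard to achieve (Theorem 4.1). To our knowledge, no approximation bounds were known for either problem.

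Section 2 contains the notation and the classification of the polynomial cases. Section 3 deals with the approximation of the assignment problem, and Section 4 with that of the CRPP. Section 5 lists the questions that remain open.

## 2 Notation and problem description

Let $K$ be the set of customers and $I$ the set of products, with $c_i\ge1$ copies of product $i$. Customer $k$ ranks a set $I^k\subseteq I$ without ties and has a reservation price $b_{ki}>0$ for each $i\in I^k$. A *pricing* gives each product a price $p_i>0$, where $p_i=\infty$ means that $i$ is not offered. The *list* of $k$ consists of the products $i\in I^k$ with $p_i\le b_{ki}$, in order of preference.

An *assignment* gives each customer at most one product from his list, and gives product $i$ to at most $c_i$ customers. The number of buyers of $i$ is its *load*, and $i$ is *sold out* if its load is $c_i$. The *revenue* is the sum of the prices paid. We denote by $\nu$ the largest number of sales in an assignment.

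**Definition 2.1.** An assignment is *justified* if every product that an assigned customer prefers on his list to the one he receives is sold out. It is *feasible* if, in addition, every product on the list of an unassigned customer is sold out.

The CRPP with envy asks for a pricing and a feasible assignment of maximum revenue. In the *Fixed-Price Assignment problem* (FPA), the pricing is given. We write $\mathrm{FPA}(L,c,\rho)$ for the instances with lists of length at most $L$, all $c_i\le c$ and prices in $[1,\rho]$. Here $\rho$ is rational, and the three parameters are constants. An algorithm has *ratio* $r$ if its revenue is always at least $\mathrm{OPT}/r$.

**Example 2.2.** *There is one copy of each of the products $1,2,3$, with prices $1,1,\rho$. Two customers have lists $(1,2)$ and $(1,3)$. There are two feasible assignments, and both make two sales. The revenue is $1+\rho$ if the first customer receives product $1$, and $2$ otherwise. Thus the company sells the expensive product by using one customer to exhaust the cheap product that the other prefers.*

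The next lemma allows us to work with justified assignments. It is a version, with capacities and preservation of loads, of the fact that some maximum matching is Pareto optimal [1].

**Lemma 2.3.** *From a justified assignment one can compute, in polynomial time, a feasible assignment with $\nu$ sales in which no load is smaller.*

*Proof.* While there are fewer than $\nu$ sales, there is an augmenting path $k_0,i_1,k_1,\dots,i_t,k_t,i_{t+1}$. Here $k_0$ is unassigned, $k_a$ holds $i_a$ for $a\ge1$, product $i_{a+1}$ is on the list of $k_a$, and $i_{t+1}$ is not sold out. Choose a shortest one. Then all products on the lists of $k_0,\dots,k_{t-1}$ are sold out.

Give $i_{a+1}$ to $k_a$ for $a<t$, and give $k_t$ his favorite product among those not sold out. One load increases, the others are unchanged, and the assignment remains justified. Once there are $\nu$ sales, no unassigned customer has an available product on his list, so the assignment is feasible. $\square$

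Applied to the empty assignment, Lemma 2.3 gives an algorithm with ratio $\rho$. It also shows that, when all prices belong to $\{1,\rho\}$,
$$\mathrm{OPT}=\nu+(\rho-1)E,\tag{2}$$
where $E$ is the largest number of sales at price $\rho$ in a justified assignment.

**Remark 2.4.** In particular, FPA is polynomial when all prices are equal. The reduction in [10, Proposition 2.2] assumes that every woman in a stable marriage instance is indifferent between her acceptable partners. The hardness theorem it quotes [14] also allows women with strict lists, and the reduction does not represent these. The decision problem in [10] asks for revenue *exactly* $T$. That literal question is NP-complete, because finding a smallest Pareto optimal matching is NP-hard and all intermediate sizes occur [1]. This hardness concerns low revenues and does not apply to maximization.

### 2.1 Complexity of the assignment problem

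Our reductions for FPA start from the following result [7, 9]. There is a rational constant $0<\gamma<1/4$ such that, given a cubic graph $G$ with $n$ vertices and a positive integer $a\le(1-4\gamma)n$, it is NP-hard to decide which of
$$\alpha(G)\ge a+4\gamma n\qquad\text{and}\qquad\alpha(G)\le a\tag{3}$$
holds. Here $\alpha(G)$ is the independence number.

We shorten lists with the relay construction of Asinowski et al. [5].

**Lemma 2.5.** *Let $L\ge3$, $\rho>1$, and let all prices belong to $\{1,\rho\}$. A customer with a list of length $\lambda$ can be replaced, without changing $E$, by at most $1+3\lambda/L$ customers with lists of length at most $L$. The only new products have one copy and price $1$.*

*Proof.* Cut the list into consecutive blocks $B_0,\dots,B_t$ of at most $L-2$ products, with $t+1=\lceil\lambda/(L-2)\rceil\le1+3\lambda/L$. Add products $r_1,\dots,r_t$ and customers $k_0,\dots,k_t$. The list of $k_j$ is $(r_j,B_j,r_{j+1})$, with $r_0$ and $r_{t+1}$ omitted.

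Suppose that $k_j$ buys from $B_j$ in a justified assignment. If $j\ge1$, then $r_j$ is sold to $k_{j-1}$, and by induction $k_h$ buys $r_{h+1}$ for all $h<j$. Hence $B_0,\dots,B_{j-1}$ are sold out, and at most one new customer buys an original product. That purchase is therefore justified for the original customer. Conversely, a justified purchase from $B_j$ is reproduced by giving that product to $k_j$ and $r_{h+1}$ to $k_h$ for $h<j$. $\square$

**Theorem 2.6.** *$\mathrm{FPA}(L,c,\rho)$ is polynomial if $\rho=1$, if $L=1$, or if $(L,c)=(2,1)$. In every other case it is NP-hard to approximate within some constant greater than $1$, even with prices in $\{1,\rho\}$.*

*Proof.* The case $\rho=1$ is Lemma 2.3. If $L=1$, every assignment is justified, so we complete an assignment of maximum revenue by that lemma. If $(L,c)=(2,1)$, let $F$ be the set of first choices. Every feasible assignment sells all of $F$, and every assignment that sells all of $F$ is justified. It thus suffices to complete a maximum-weight matching covering $F$.

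It remains to consider $(L,c)=(3,1)$ and $(2,2)$ with $\rho>1$. For every edge $uv$ of $G$, create a product $f_{uv}=f_{vu}$, two products $g_{uv},g_{vu}$, and two *edge customers* with lists $(f_{uv},g_{uv})$ and $(f_{uv},g_{vu})$. These products have one copy and price $1$. A vertex $u$ is *active* if its three edge customers buy their second choices $g_{uv}$. An edge customer can do so only if the other one buys $f_{uv}$. Hence the active vertices of a justified assignment are independent. Conversely, any independent set can be made active.

For $(3,1)$, give each vertex $u$, with neighbors $v_1,v_2,v_3$, a product $z_u$ with one copy and price $\rho$. Add a customer with list $(g_{uv_1},g_{uv_2},g_{uv_3},z_u)$. He can buy $z_u$ exactly when $u$ is active, so $E=\alpha(G)$. Now apply Lemma 2.5.

For $(2,2)$, merge $g_{uv_1}$ and $g_{uv_2}$ into a product $g_u$ with two copies, and give two copies to $g_u'=g_{uv_3}$. Add $z_u$ and two customers with lists $(g_u,g'_u)$ and $(g'_u,z_u)$. The latter can buy $z_u$ only if the other two customers listing $g'_u$ buy it. This in turn requires the two edge customers listing $g_u$ to buy $g_u$. Thus $z_u$ can be sold exactly when $u$ is active, and again $E=\alpha(G)$.

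In both cases $\nu=O(n)$, so (2) and (3) give a constant gap. $\square$

## 3 Approximation of the assignment problem

In this section we prove our main result, where $\Phi$ is given by (1).

**Theorem 3.1.** *There is an absolute constant $\delta>0$ such that, for all fixed $L\ge3$, $c\ge1$ and $\rho>1$:*

*(a) $\mathrm{FPA}(L,c,\rho)$ has a deterministic polynomial algorithm with ratio $1+6\Phi$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it has no polynomial algorithm with ratio $1+\delta\Phi$, even with prices in $\{1,\rho\}$.*

Throughout the section, $\Lambda=\ln\rho/\ln(c+1)$, so that $\Phi=(\rho-1)\min\{1,L/\Lambda\}$.

### 3.1 An algorithm based on small certificates

The sale of an expensive product may depend on a long chain of other sales. We show that most sales of an optimal solution can nevertheless be obtained with few customers each, even after some customers have been removed.

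**Definition 3.2.** A *certificate* is a set $Q$ of customers, each with a *target* on his list, satisfying the following condition. Whenever a member of $Q$ prefers a product $i$ on his list to his target, at least $c_i$ members of $Q$ have target $i$.

A product may be the target of more than $c_i$ members. Discarding the excess customers gives a justified assignment. Also, a union of certificates on disjoint sets of customers is a certificate.

**Lemma 3.3.** *Let $\mu$ be a feasible assignment with $N$ sales and loads $x_i$. Let $X\subseteq K$, let $d\ge1$ be an integer, and put $s=(c+1)^d$. There are integers $0\le x'_i\le x_i$ with*
$$\sum_{i\in I}(x_i-x'_i)\le|X|+\lfloor LN/d\rfloor$$
*such that every product with $x'_i>0$ is a target in a certificate with at most $s$ customers, none of them in $X$.*

*Proof.* We run a deferred acceptance procedure [13], with priorities derived from $\mu$, on the customers outside $X$ who are assigned in $\mu$. At time $0$, each is placed at his first choice. Round $r$ leads from time $r-1$ to time $r$. In each round, a product $i$ with at most $c_i$ customers present retains all of them. Any other product $i$ retains exactly $c_i$, including all those present whom $\mu$ assigns to it. The customers not retained move one position down their lists.

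Nobody moves beyond his product in $\mu$, so there are at most $LN$ moves in total. Choose a round $r\le d$ with at most $\lfloor LN/d\rfloor$ moves, and let $x'_i$ be the number of customers retained by $i$ in that round. If $i$ is sold out in $\mu$, then $x'_i\le c_i=x_i$. Otherwise nobody prefers $i$ to his product in $\mu$, so only its buyers in $\mu$ visit it, and again $x'_i\le x_i$. Finally, $\sum_i x'_i\ge N-|X|-\lfloor LN/d\rfloor$.

Let $k$ be a customer retained in round $r$. Let $D$ be the smallest set of customer–time pairs that contains $(k,r)$ and satisfies these rules for every $(h,t)\in D$ with $t\ge1$:

1. $(h,t-1)\in D$.
2. If $h$ left a product $i$ in round $t$, then $(h',t-1)\in D$ for each of the $c_i$ customers $h'$ retained by $i$ in that round.

Each pair generates at most $c+1$ pairs at the preceding time. Every customer occurring in $D$ occurs at time $0$, so at most $(c+1)^r\le s$ customers occur. As the target of each one, take his position at the latest time at which he occurs. The target of $k$ is the product that retained him in round $r$.

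Suppose that one of these customers prefers $i$ to his target. Then some $(h,t)\in D$ has $h$ leaving $i$ in round $t$. Choose such a pair with $t$ largest. The $c_i$ customers retained by $i$ in round $t$ occur in $D$ at time $t-1$. By the choice of $t$, none of them leaves $i$ up to the latest time at which he occurs. They all have target $i$, so we have a certificate. $\square$

**Proposition 3.4.** *For every integer $d\ge1$ and $s=(c+1)^d$, there is an algorithm for $\mathrm{FPA}(L,c,\rho)$ with ratio $s+1+\rho L/d$ and running time $(\text{input size})^{O(s)}$.*

*Proof.* Start with $X=\emptyset$ and counters $y_i=0$. In each iteration, enumerate the certificates with at most $s$ customers, all outside $X$. Among their targets $i$ with $y_i<c_i$, choose one of highest price. Increase $y_i$ by one and add the customers of a corresponding certificate to $X$. Stop when there is no such target.

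The union of the chosen certificates gives a justified assignment with loads at least $y_i$. We complete it by Lemma 2.3. Its revenue $A$ satisfies $A\ge\sum_i p_iy_i$ and $A\ge\nu$.

Let $q_1\ge\dots\ge q_N$ be the prices paid in an optimal assignment $\mu$, and put $h=\lfloor LN/d\rfloor$. After $t$ iterations, $|X|\le st$ and $\sum_i y_i=t$. Suppose that $j=h+(s+1)t+1\le N$. The products of price at least $q_j$ have total load at least $j$ in $\mu$. By Lemma 3.3, their values $x'_i$ sum to at least $j-st-h=t+1$. One of them therefore has $y_i<x'_i\le c_i$. Hence iteration $t+1$ takes place and chooses a price of at least $q_j$.

Summing over $t$, and using that the $q_j$ are non-increasing, we obtain
$$(s+1)A\ge\sum_{j>h}q_j\ge\mathrm{OPT}-\rho h .$$
Since $h\le L\nu/d\le LA/d$, the result follows. $\square$

*Proof of Theorem 3.1(a).* If $\Lambda\le L$, Lemma 2.3 gives the ratio $\rho=1+\Phi$. Otherwise $\Lambda>3$ and $\rho>8$. Take $d=\lfloor\Lambda/2\rfloor\ge\Lambda/4$. Since $\Lambda\le\log_2\rho\le3\sqrt\rho$, we have $s\le\sqrt\rho\le\rho L/\Lambda$. Proposition 3.4 then gives a ratio of at most $1+5\rho L/\Lambda\le1+6\Phi$. $\square$

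### 3.2 A matching lower bound

We amplify the gap in (3) by placing pools of cheap products before the expensive ones. A large independent set releases enough customers to exhaust all the pools. With a small one, the fraction of sold-out products falls by a factor $2c$ from each pool to the next. The pools have geometrically decreasing sizes, so their total capacity stays small.

Put $d=\lceil\Lambda\rceil+1$ and
$$\sigma_j=\frac{\gamma}{4(2c)^{j-1}}\qquad(1\le j\le d).$$
Then $\sigma_j\le\gamma2^{-j-1}\le1/4$ and $\sigma_d\le\gamma/(4\rho)$. Put $\varepsilon=\gamma^2/8$. Fix an integer $w\ge7$, depending only on $\gamma$, such that
$$(1-\gamma)^{w\varepsilon}\le\tfrac18\qquad\text{and}\qquad2\mathrm e^6w\,4^{6-w}\le\tfrac12 .$$

Given $(G,a)$, create the edge customers and the products $f_{uv},g_{uv},z_u$ as in the case $(3,1)$ of Theorem 2.6. Add disjoint pools $P_0,\dots,P_d$ of products with $c$ copies and price $1$. Their sizes are
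$$n_0=\Big\lceil\frac{a+\gamma n}{c}\Big\rceil,\qquad n_j=\Big\lceil\frac{\gamma n}{2^jc}\Big\rceil\quad(1\le j\le d),$$
all of which are at most $n$.

Each vertex $u$ draws $w$ products from each pool, with all draws uniform and independent. Its *vertex customer* lists the three products $g_{uv}$, then the products drawn from $P_0,P_1,\dots,P_d$ in this order, and finally $z_u$. Repetitions are deleted. For $S\subseteq P_j$, let $U_j(S)$ be the set of vertices whose draws from $P_j$ all belong to $S$.

**Lemma 3.5.** *With probability tending to $1$ as $n\to\infty$, the following statements hold.*

*(i) If $S\subseteq P_0$ and $|S|\le(1-\gamma)n_0$, then $|U_0(S)|\le\varepsilon n$.*

*(ii) Let $1\le j<d$ and $t=\lceil\sigma_{j+1}n_{j+1}\rceil$. If $S\subseteq P_j$, $|S|\le\sigma_jn_j$, $S'\subseteq P_{j+1}$ and $|S'|=t$, then fewer than $ct$ vertices of $U_j(S)$ draw a product of $S'$.*

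*(iii) If $S\subseteq P_d$ and $|S|\le\sigma_dn_d$, then $|U_d(S)|\le\sigma_dn$.*

*Proof.* We use the usual union bounds for random expanders. Recall that an $m$-element set has at most $(\mathrm e/\sigma)^{\sigma m}$ subsets of size at most $\sigma m$.

For (i), take a union bound over $S$ and over the sets of more than $\varepsilon n$ vertices. The failure probability is at most $4^n(1-\gamma)^{w\varepsilon n}\le2^{-n}$.

For (ii), we have $n_j\le2n_{j+1}$, and hence $\sigma_jn_j\le4ct$. There are thus at most $(\mathrm e/\sigma_j)^{4ct}$ choices of $S$. The number of choices of $S'$ is at most
$$(\mathrm e/\sigma_{j+1})^t=(2\mathrm ec/\sigma_j)^t\le(2\mathrm e/\sigma_j)^{ct}.$$
A given vertex belongs to $U_j(S)$ and draws from $S'$ with probability at most $\sigma_j^w\,wt/n_{j+1}$. Moreover, $n/(cn_{j+1})\le2^{j+1}/\gamma\le1/\sigma_j$. The probability that at least $ct$ vertices do so is therefore at most
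$$\Big(\frac{\mathrm en}{ct}\cdot\frac{\sigma_j^w\,wt}{n_{j+1}}\Big)^{ct}\le\big(\mathrm ew\sigma_j^{w-1}\big)^{ct}.$$
Multiplying the three bounds gives $(2\mathrm e^6w\sigma_j^{w-6})^{ct}\le2^{-ct}$.

For (iii), put $t=\lceil\sigma_dn\rceil$. There are at most $(\mathrm e/\sigma_d)^t$ choices of $S$, and at most as many sets of $t$ vertices. The failure probability is at most $(\mathrm e^2\sigma_d^{w-2})^t\le2^{-t}$.

There are $d+1$ bounds, and each tends to zero because the parameters are fixed. $\square$

*Proof of Theorem 3.1(b).* Small graphs can be handled by enumeration, so we assume that $n$ is large. Then the pools contain at most $a+2\gamma n+(d+1)c\le a+3\gamma n$ copies in total.

Suppose that $\alpha(G)\ge a+4\gamma n$. Make a maximum independent set active. Let its vertex customers, one at a time, take their favorite available products. The resulting assignment is justified, and at least $\gamma n$ of these customers reach their products $z_u$. Thus $E\ge\gamma n$ for every outcome of the draws.

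Suppose now that $\alpha(G)\le a$ and that the conclusions of Lemma 3.5 hold. Take any justified assignment, and let $S_j$ be the set of sold-out products of $P_j$. Only customers of active vertices can buy from the pools. Hence
$$|S_0|\le a/c\le(1-\gamma)n_0 ,$$
where the last inequality follows from $a\le(1-\gamma)n$.

Every buyer from $P_{j+1}$ corresponds to a vertex of $U_j(S_j)$. By (i), $c|S_1|\le\varepsilon n\le c\sigma_1n_1$. If $|S_j|\le\sigma_jn_j$ and $|S_{j+1}|>\sigma_{j+1}n_{j+1}$, then the $ct$ buyers of $t=\lceil\sigma_{j+1}n_{j+1}\rceil$ products of $S_{j+1}$ contradict (ii). By induction, $|S_d|\le\sigma_dn_d$. Finally, $z_u$ can be sold only if $u\in U_d(S_d)$. Therefore (iii) gives $E\le\gamma n/(4\rho)$.

The list of a vertex customer has length at most $4+w(\Lambda+3)$. Applying Lemma 2.5 to these customers gives an instance of $\mathrm{FPA}(L,c,\rho)$ with the same $E$ and with
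$$\nu\le3n+n\Big(1+\frac{3\,(4+w(\Lambda+3))}{L}\Big)\le(8+6w)\,n\max\{1,\Lambda/L\}.$$

By (2), the optimum is at least $\nu+(\rho-1)\gamma n$ in the first case. In the second, with high probability, it is at most the computable number
$$B=\nu+(\rho-1)\frac{\gamma n}{4\rho}\le\nu+n .$$
The ratio between these two bounds is at least
$$1+\frac{\frac34\gamma(\rho-1)n}{\nu+n}\ge1+\frac{3\gamma}{4(9+6w)}\,\Phi .$$
Take $\delta=\gamma/(18+12w)$. Running an algorithm with ratio $1+\delta\Phi$ and comparing its revenue with $B$ would decide (3) with bounded error. $\square$

## 4 Approximation of the CRPP with envy

We now let the company choose the prices. The length of the lists is unrestricted. We write $\mathrm{CRPP}(c,\rho)$ for the instances with all $c_i\le c$ and all reservation prices in $[1,\rho]$.

**Theorem 4.1.** *The following statements hold.*

*(a) The CRPP with envy is polynomial when every product has one copy.*

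*(b) For $c\ge2$, there is an algorithm, polynomial even when $c$ and $\rho$ are part of the input, whose revenue $A$ satisfies $\mathrm{OPT}\le rA$ for some $r$ with*
$$r\ln(r/3)\le(2c-3)\ln\min\{\rho,|K|\}.$$

*(c) Fix $\rho\ge2$, and put $T=\lfloor\log_2\rho\rfloor$ and $D=\lceil\log_2(T+1)\rceil$. It is NP-hard to approximate $\mathrm{CRPP}(2,\rho)$ within any ratio smaller than $T/(D+3)$.*

*Consequently, unless $\mathrm P=\mathrm{NP}$, the best ratio for $\mathrm{CRPP}(2,\rho)$ is $(1+o(1))\ln\rho/\ln\ln\rho$ as $\rho\to\infty$. For each fixed $c\ge2$, it is $\Theta(\ln\rho/\ln\ln\rho)$.*

The last assertion follows from (b) and (c), since $T/(D+3)=(1+o(1))\ln\rho/\ln\ln\rho$.

### 4.1 The pricing algorithm

Let $W$ be the maximum weight of a set of pairs $(k,i)$, with $i\in I^k$ and weight $b_{ki}$, that uses each customer at most once and each product $i$ at most $c_i$ times. Clearly $\mathrm{OPT}\le W$.

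*Proof of Theorem 4.1(a).* Compute a matching of weight $W$. Price each matched product at the reservation price of its buyer, and do not offer the others. All offered products are sold out, so the assignment is feasible and has revenue $W$. $\square$

*Proof of Theorem 4.1(b).* We construct three kinds of solutions, complete each by Lemma 2.3, and return the best one. Let $A$ be its revenue.

*Step 1: a single price.* As in [2, 6], try each reservation price as the common price of all products. Lemma 2.3 gives an optimal assignment in each case. Let $U$ be the largest revenue obtained.

*Step 2: selling out greedily.* Scan the reservation prices $a$ in decreasing order. While some unused product $i$ has $c_i$ unused customers $k$ with $b_{ki}\ge a$, sell it to them at price $a$. Products left unused are not offered, so the assignment is justified.

Let $G$ be its revenue before completion. Let $\bar p(k)$ be the price paid by $k$ and $\bar p(i)$ the price of $i$, with value $0$ if the customer or product is unused. Then $\sum_k\bar p(k)=\sum_ic_i\bar p(i)=G$.

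*Step 3: products with little remaining demand.* For $a>0$, define
$$\Pi(a)=\{(k,i):i\in I^k,\ \max\{\bar p(k),\bar p(i)\}<a\le b_{ki}\}.$$
This set is unchanged when $a$ is rounded up to the next reservation price, so only polynomially many sets need to be considered. Each product belongs to at most $c-1$ pairs of $\Pi(a)$, since otherwise Step 2 would have used it at a price of at least $a$.

For each customer $k$ occurring in $\Pi(a)$, choose a pair $(k,i(k))\in\Pi(a)$ with the largest reservation price, and use that price as the weight of $k$. Draw an arc from $k$ to every other customer $h$ with $(h,i(k))\in\Pi(a)$. Out-degrees are at most $c-2$, so every subgraph has a vertex of degree at most $2c-4$. We can therefore color the underlying graph greedily with $2c-3$ colors.

Take the heaviest color class. For each member $k$, offer $i(k)$ at price $b_{k,i(k)}\ge a$, and offer nothing else. If another member $h$ could afford $i(k)$, then $(h,i(k))\in\Pi(a)$, and $h$ would be adjacent to $k$. Hence these products are distinct, and each member has only his own product on his list. Assigning it to him is justified. Thus
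$$(2c-3)A\ge\sum_k\max\{b_{ki}:(k,i)\in\Pi(a)\},\tag{4}$$
where an empty maximum is $0$.

*Analysis.* Let $(k_j,i_j)$, $1\le j\le N$, be pairs attaining $W$, and let $v_j$ be their weights. Let $b_{\max}$ be the largest reservation price and put $a_0=U/N$. We have $U\ge N$, $U\ge b_{\max}$ and $U\le W\le Nb_{\max}$. Therefore
$$1\le b_{\max}/a_0\le R:=\min\{\rho,|K|\}.$$

Put $u_j=\max\{\bar p(k_j),\bar p(i_j),a_0\}$. Then $\sum_ju_j\le2G+U\le3A$. The pair $(k_j,i_j)$ belongs to $\Pi(a)$ whenever $u_j<a\le v_j$. Integrating (4) with respect to $da/a$ over $[a_0,b_{\max}]$, and applying the log-sum inequality, gives
$$(2c-3)A\ln R\ \ge\ \sum_jv_j\ln\frac{v_j}{u_j}\ \ge\ W\ln\frac{W}{\sum_ju_j}\ \ge\ W\ln\frac W{3A}.$$
The result follows with $r=W/A$. $\square$

### 4.2 A lower bound for two copies

We use the following form of the hardness of Label Cover, which follows from the PCP theorem and parallel repetition [4, 15] (see [11] for the regular form). An instance is a biregular bipartite graph with sides $X,Y$ and a map $\pi_{xy}:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $xy$ if $\pi_{xy}$ maps the label of $x$ to that of $y$. For every $\eta>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most an $\eta$ fraction can.

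We first derive a covering problem, using the partition systems of Feige [11]. A set $Z$ *covers* a family of sets if it contains one of its members.

**Lemma 4.2.** *Fix an integer $q\ge2$. Given a finite set $V$ and families $\mathcal F_1,\dots,\mathcal F_M$ of subsets of $V$, it is NP-hard to distinguish the following cases.*

*(Yes) Some $Z\subseteq V$ with $|Z|\le|V|/q$ covers all the families.*

*(No) Every $Z\subseteq V$ with $|Z|\le(1-1/q)|V|$ covers at most $M/q$ of them.*

*Proof.* Put $h=q\ln(2q)$ and $\eta=1/(8q^2h^2)$. Given a Label Cover instance, let
$$V=X\times\{1,\dots,q\}^\Sigma,\qquad Z(x,a)=\{(x,f)\in V:f(a)=1\}.$$
A *fork* is an ordered pair $(xy,x'y)$ of edges, possibly equal, with the same end in $Y$. Its family consists of the sets $Z(x,a)\cup Z(x',a')$ with $\pi_{xy}(a)=\pi_{x'y}(a')$.

Choose a constant $t$ with $(1-1/(8q^2))^t\le1/q$. For each ordered $t$-tuple of forks, form the family of all unions of one member from the family of each fork. These are $\mathcal F_1,\dots,\mathcal F_M$, and their total size is polynomial. A set covers the family of a tuple if and only if it covers the family of each of its forks.

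If the labels $a_x$ extend to a labeling that satisfies every edge, then $\bigcup_xZ(x,a_x)$ has size $|V|/q$ and covers every family.

Suppose instead that at most an $\eta$ fraction of the edges can be satisfied, and let $|Z|\le(1-1/q)|V|$. Call $x$ *light* if $Z$ misses at least a $1/(2q)$ fraction of the elements with first coordinate $x$. At least a $1/(2q)$ fraction of $X$ is light. By biregularity and the Cauchy–Schwarz inequality, at least a $1/(4q^2)$ fraction of the forks have both $x$ and $x'$ light.

Let $A_x=\{a:Z(x,a)\subseteq Z\}$. If $x$ is light, then $(1-1/q)^{|A_x|}\ge1/(2q)$, so $|A_x|\le h$. Let $\varphi$ be the fraction of forks that have both $x$ and $x'$ light and whose family is covered by $Z$.

Label each $x$ uniformly from $A_x$. For each $y$, independently choose a uniform neighbor $x'$ and a uniform $a'\in A_{x'}$, and give $y$ the label $\pi_{x'y}(a')$. Use an arbitrary label whenever the relevant set is empty. The expected fraction of satisfied edges is at least $\varphi/h^2$, so $\varphi\le h^2\eta=1/(8q^2)$.

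Hence $Z$ fails to cover at least a $1/(8q^2)$ fraction of the fork families. By the choice of $t$, it covers at most $M/q$ of the tuple families. $\square$

The next reduction uses geometrically spaced price levels of equal total value, as is usual in lower bounds for pricing [3, 8]. Here we also keep conflicting levels far apart, so that selling the second copy of a product brings little revenue.

*Proof of Theorem 4.1(c).* Apply Lemma 4.2 with $q=T+1$. For each *level* $\ell\in\{0,\dots,T\}$ and each *type* $(v,j)\in V\times\{1,\dots,M\}$, create $2^{T-\ell}$ customers. We call $v$ their *element*.

A customer $k$ of level $\ell$ and type $(v,j)$ *owns* a product $(k,F)$ for every $F\in\mathcal F_j$. This product has level $\ell$ and two copies. It is acceptable to $k$, and to all customers of level at least $\ell+D$ whose element belongs to $F$. All of them have reservation price $2^\ell$ for it. Each customer ranks products by increasing level, in an arbitrary order within each level.

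The instance has polynomial size and belongs to $\mathrm{CRPP}(2,\rho)$. The customers of any one level can pay at most $\omega=2^T|V|M$ in total.

In the Yes case, offer for each customer $k$ of level $\ell$ one product $(k,F)$ with $F\subseteq Z$, at price $2^\ell$. A customer whose element is outside $Z$ has only his own product on his list. Assigning these products is justified. By Lemma 2.3,
$$\mathrm{OPT}\ge(1-1/q)(T+1)\omega=T\omega .$$

In the No case, consider any pricing and feasible assignment. We divide the sales into three groups.

1. *Sales to customers who do not own the product.* Such a customer of level $\ell$ pays at most $2^{\ell-D}$. These sales bring at most $(T+1)\omega/2^D\le\omega$.
2. *Sales of sold-out products to their owners.* The other copy of each such product is sold at the same price, in a sale of the first group. These sales also bring at most $\omega$.
3. *Sales to their owners of products that are not sold out.*

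Call a level *busy* if more than a $1/q$ fraction of its customers make purchases in the third group. In that group, the levels that are not busy bring at most $(T+1)\omega/q=\omega$.

Suppose that $\ell'$ is busy and $\ell\le\ell'-D$. Let $V'$ be the set of elements of the customers of level $\ell'$ who buy their own products. Then $|V'|>|V|/q$. Let $(k,F)$ be a product of level $\ell$ that is sold but not sold out. Its price is at most $2^\ell$. If $F$ met $V'$, a customer of level $\ell'$ could afford $(k,F)$ and would prefer it to his purchase, which contradicts feasibility.

Thus $F\subseteq V\setminus V'$. Since $V\setminus V'$ covers at most $M/q$ families, level $\ell$ is not busy. It follows that there are at most $D$ busy levels, and $\mathrm{OPT}\le(D+3)\omega$. Comparing the two cases proves the result. $\square$

## 5 Conclusions

For fixed prices, we classified the polynomial cases of the assignment problem in terms of list length, capacity and price ratio. For lists of length at most any fixed $L\ge3$, we determined the excess of the best approximation ratio over $1$ up to an absolute constant, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. When prices are chosen, the problem is polynomial with one copy per product, and its best ratio with two copies is asymptotically $\ln\rho/\ln\ln\rho$ unless $\mathrm P=\mathrm{NP}$.

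Three questions remain. For lists of length two and $c\ge2$, we have shown that the assignment problem is hard to approximate within some constant, but we have not determined its best ratio. The lower bound of Theorem 3.1 uses a randomized reduction, and an explicit construction with the properties of Lemma 3.5 would establish it under $\mathrm P\ne\mathrm{NP}$. Finally, for $c\ge3$, the bounds of Theorem 4.1 differ asymptotically by a factor $2c-3$.

## References

[1] Abraham, D.J., Cechlárová, K., Manlove, D.F. and Mehlhorn, K. (2004). Pareto optimality in house allocation problems. *ISAAC*, LNCS 3341, 3-15.

[2] Aggarwal, G., Feder, T., Motwani, R. and Zhu, A. (2004). Algorithms for multi-product pricing. *ICALP*, 72-83.

[3] Aouad, A., Farias, V., Levi, R. and Segev, D. (2018). The approximability of assortment optimization under ranking preferences. *Operations Research*, 66(6), 1661-1669.

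[4] Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 501-555.

[5] Asinowski, A., Keszegh, B. and Miltzow, T. (2016). Counting houses of Pareto optimal matchings in the house allocation problem. *Discrete Mathematics*, 339(12), 2919-2932. arXiv:1401.5354.

[6] Berbeglia, G. and Joret, G. (2020). Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*, 82, 681-720.

[7] Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. *ICALP*, LNCS 1644, 200-209.

[8] Briest, P. and Krysta, P. (2007). Buying cheap is expensive: Hardness of non-parametric multi-product pricing. *SODA*, 716-725.

[9] Chlebík, M. and Chlebíková, J. (2006). Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354(3), 320-338.

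[10] Domínguez, C., Labbé, M. and Marín, A. (2022). Mixed-integer formulations for the Capacitated Rank Pricing Problem with envy. *Computers & Operations Research*, 140, 105664. Numbering follows the version of December 13, 2021.

[11] Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 634-652.

[12] Fernandes, C.G. and Schouery, R.C.S. (2013). Approximation algorithms for the Max-Buying Problem with limited supply. arXiv:1309.7955.

[13] Gale, D. and Shapley, L.S. (1962). College admissions and the stability of marriage. *American Mathematical Monthly*, 69, 9-15.

[14] Manlove, D.F., Irving, R.W., Iwama, K., Miyazaki, S. and Morita, Y. (2002). Hard variants of stable marriage. *Theoretical Computer Science*, 276(1-2), 261-279.

[15] Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 763-803.

[16] Rusmevichientong, P., Van Roy, B. and Glynn, P.W. (2006). A nonparametric approach to multiproduct pricing. *Operations Research*, 54(1), 82-98.

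[17] Saban, D. and Sethuraman, J. (2015). The complexity of computing the random priority allocation matrix. *Mathematics of Operations Research*, 40(4), 1005-1014.
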